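\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}

\title{Frequent Directions Is a Universal Deterministic Sketch for Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression can be solved in a stream by substituting a Frequent Directions
sketch for the covariance matrix. We ask whether, for some other estimator, a
purpose-built deterministic sketch could do better. We prove that it cannot.
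Suppose a deterministic one-pass algorithm with $s$ bits approximates a
rotation-equivariant function of $A^\top A$ and $A^\top b$ within $\eps$, on
streams of $d^2$ rows in $\R^d$. Then substituting a Frequent Directions sketch
with $O(1+s/d)$ rows, plus the multiple of the identity that restores its trace,
gives error $O(\eps)$ on streams of every length. Both constants are absolute,
and the function need not be continuous. So one mergeable sketch is optimal for
all such estimators at once, up to constants and word size. As applications we
give space bounds for ridge regression, its degrees of freedom, and principal
component regression.
\end{abstract}

\section{INTRODUCTION}

A regression data set consists of pairs $(a_i,b_i)\in\R^d\times\R$, which form
the rows of a matrix $A$ and the entries of a vector $b$. Many estimators depend
on the data only through
\[
K=A^\top A \qquad\text{and}\qquad c=A^\top b .
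\]
Ridge regression returns $x_\gamma=(K+\gamma I)^{-1}c$. Principal component
regression (PCR) returns $K_k^\dagger c$, where $K_k$ is the best rank-$k$
approximation of $K$. Partial least squares and early-stopped gradient descent
are further examples. In a stream, $c$ costs $d$ numbers to maintain, but $K$
costs $d^2$.

\citet{SP21} avoid this cost for ridge regression. They keep $c$ exactly, replace
$K$ by a Frequent Directions (FD) sketch, and evaluate the usual formula. They
end by observing that PCR is too unstable for a guarantee of the same kind. This
recipe can be tried on any estimator, so their observation raises a question.
\emph{When the recipe fails, is the estimator to blame, or the sketch?} FD was
designed to approximate $K$ in spectral norm. An estimator may depend on quite
different features of $K$, and another deterministic sketch might track those
features in much less space.

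\subsection{Previous Sketches}

FD is due to \citet{Lib13}. \citet{GLPW16} sharpened its analysis and proved that
its space is optimal, up to word size, for covariance error and for low-rank
approximation. \citet{Luo19} add a multiple of the identity to halve the
covariance error. \citet{Dic20} studies the risk of FD ridge regression and its
use as a preconditioner. \citet{MA19} give a randomized streaming sketch for PCR.
Each of these results concerns one fixed task.

Theorems that cover all tasks are known in other models. With deletions allowed,
a streaming algorithm that handles extremely long streams can be replaced by a
linear sketch \citep{Gan08,LNW14}. That sketch depends on the algorithm, and the
equivalence fails on short streams \citep{KP20}. \citet{FMSSS10} make
deterministic streaming algorithms for symmetric functions mergeable, again by
simulating the given algorithm. They show that this is impossible in general when
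several outputs are valid. For randomized row streams, \citet{PX24} show that
mergeable summaries are polynomially weaker than general algorithms at finding
the top eigenvector. We know of no earlier theorem that identifies one explicit
sketch as optimal for a general class of deterministic matrix problems.

\subsection{Our Results}

We show that the sketch is never to blame, provided its trace is restored. Let
$\Phi(K,c)$ be any estimator that commutes with rotations of the feature space.
If some deterministic one-pass algorithm with $s$ bits approximates $\Phi$ within
$\eps$, then so does
\[
\Phi\Big(B^\top B+\frac{\|A\|_F^2-\|B\|_F^2}{d}\,I,\ c\Big),
\]
up to an absolute constant factor, where $B$ is an FD sketch with $O(1+s/d)$ rows
(Theorem~\ref{thm:universal}). The sketch depends on neither $\Phi$ nor the
competing algorithm. The competitor may be non-uniform and use unlimited time,
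and it only has to work on streams of $d^2$ rows.

The theorem reduces deterministic space complexity to perturbation theory: an
estimator can be sketched only if it is stable under spreading out the low part
of the spectrum (Theorem~\ref{thm:stable}). Section~\ref{sec:apps} uses this to
show that for PCR the eigengap plays the role that $\gamma$ plays for ridge
regression, for every deterministic algorithm.

\section{FREQUENT DIRECTIONS}

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_*$ for the
trace norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. FD maintains
$B\in\R^{\ell\times d}$. It stacks up to $\ell$ new rows under $B$, computes the
singular values $\sigma_j$ of the result, and replaces each $\sigma_j^2$ by
$\max(\sigma_j^2-\sigma_{\ell+1}^2,0)$. This takes $O(d\ell)$ amortized time per
row. The discarded part $E=K-B^\top B$ satisfies \citep{GLPW16}
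\begin{equation}\label{eq:fd}
\|E\|\le\frac{\|A-A_k\|_F^2}{\ell-k}\qquad\text{for all }0\le k<\ell .
\end{equation}
Our main theorem rests on a simpler property. Each step discards a positive
semidefinite matrix with eigenvalues $\min(\sigma_j^2,\sigma_{\ell+1}^2)$, whose
trace is at least $\ell$ times its norm. Summing over the steps,
\begin{equation}\label{eq:flat}
E\succeq0\qquad\text{and}\qquad \tr E\ge\ell\,\|E\| .
\end{equation}
Both properties survive merging, which feeds the rows of one sketch to another.

\subsection{FD and Equivariant Estimators}

The \emph{statistics} of an input are $(K,c)$, where $K\succeq0$ and $c$ lies in
the range of $K$. An \emph{equivariant estimator} is a map $\Phi$ from such pairs
to a metric space on which $O(d)$ acts by isometries, with
\[
\Phi(UKU^\top,Uc)=U\,\Phi(K,c)\qquad\text{for all }U\in O(d).
\]
Coefficient vectors, principal subspaces and functions of the spectrum are all of
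this form. The \emph{error} of an output $y$ is its distance from $\Phi(K,c)$.
For vector or scalar outputs, \emph{relative error} $\eps$ means
$\|y-\Phi(K,c)\|\le\eps\|\Phi(K,c)\|$.

An \emph{$s$-bit algorithm} $\cA$ reads $n$ pairs $(a_i,b_i)$, for some fixed
$n\ge d^2$. It has at most $2^s$ states and a fixed initial state. Each new state
is a Borel function of the old state, the pair read, and its position $i$. The
output is a function of the final state.

To compare $\cA$ with FD, we must show that $\cA$ also loses whatever FD
discards. Counting produces two inputs that leave $\cA$ in the same state, and
$\Phi$ can differ by at most $2\eps$ between them. But $\cA$ has much control
over which inputs collide, and we may assume nothing about $\Phi$ near them. We
therefore have to travel \emph{exactly} from $E$ to a multiple of the identity
using rotated collisions. We can afford only a constant number of collisions,
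although the rank and norm of $E$ may have to change by a factor $d/\ell$.

\section{ALGORITHMS AND ANALYSIS}

Algorithm~\ref{alg} differs from the ridge algorithms of \citet{SP21} in its
choice of $\alpha$, and in applying an arbitrary $\Phi$. Filling in lost variance
isotropically is familiar from probabilistic PCA \citep{TB99}. Note that
$\alpha=\tr E/d$, so $\tr\hat K=\tr K$ and $\|K-\hat K\|\le\|E\|$.

\begin{algorithm}[h]
\caption{Trace-Matched Frequent Directions}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\ell$, $A$, $b$, $\Phi$
\STATE $B\gets0^{\ell\times d}$, \ $c\gets0^d$, \ $t\gets0$
\FOR{each batch $(A',b')$ of at most $\ell$ rows}
\STATE $B\gets\mathrm{FD}(B,A')$, \ $c\gets c+A'^\top b'$, \ $t\gets t+\|A'\|_F^2$
\ENDFOR
\STATE $\alpha\gets(t-\|B\|_F^2)/d$
\STATE \textbf{return} $\Phi(\hat K,c)$, where $\hat K=B^\top B+\alpha I$ is kept in factored form
\end{algorithmic}
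\end{algorithm}

\paragraph{Links.}
Fix an $s$-bit algorithm $\cA$. Two matrices $G,G'$ \emph{collide} if they have
the same number of rows, at most $d^2-d$, and their rows with zero labels take
$\cA$ from its initial state to the same state. We say that $X$ and $X'$ are
\emph{linked}, written $X\sim X'$, if
\[
X=U^\top G^\top GU+Y\qquad\text{and}\qquad X'=U^\top G'^\top G'U+Y
\]
for some colliding $G,G'$, some $U\in O(d)$ and some $Y\succeq0$. This relation
is reflexive and symmetric. It is preserved by conjugating both sides by an
orthogonal matrix, and by adding the same positive semidefinite matrix to both.

\begin{lem}\label{lem:link}
Let $X\sim X'$, let $K_1\succeq0$, and let $c$ be in the range of $K_1$. For some
$U\in O(d)$ there are two $n$-row inputs with statistics
$(U(K_1+X)U^\top,Uc)$ and $(U(K_1+X')U^\top,Uc)$ on which $\cA$ gives the same
output.
\end{lem}

\begin{proof}
Let $M=(K_1+Y)^{1/2}$, whose range contains $c$. After $G$ or $G'$, feed the $d$
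rows of $MU^\top$ with labels $M^\dagger c$, and then zero rows.
\end{proof}

\subsection{Building a Chain of Links}

Our goal is Lemma~\ref{lem:chain}, which joins any two sufficiently spread-out
matrices of equal trace by a constant number of links. We first show that one
link can move a spectrum approximately wherever we like. We use this to lift the
smallest eigenvalue away from zero. From there, we correct the approximation
errors exactly.

\paragraph{Random projections.}
Let $\cG$ be the set of rank-$m$ orthogonal projections in $\R^d$, with its
uniform measure $\nu$ and the metric $\rho(P,Q)=\|P-Q\|_*/m$. Put
\[
\cF=\{X:0\preceq X\preceq I,\ \tr X=m\},\qquad J=\frac md I\in\cF .
\]
Every $X\in\cF$ is a convex combination of at most $d$ elements of $\cG$, by
Carath\'eodory's theorem applied to its vector of eigenvalues.

We use concentration on the rotation group \citep[see][Chapter~5]{Mec19}. If
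$d\ge3$, $F$ is $\Lambda$-Lipschitz on $SO(d)$ in Frobenius norm, and $U$ is
uniform, then $\E e^{u(F(U)-\E F)}\le e^{O(u^2\Lambda^2/d)}$ for all real $u$.
The map $U\mapsto UQU^\top$ into $(\cG,\rho)$ is $2\sqrt{2/m}$-Lipschitz. So there
is an absolute constant $C_1$ such that every $1$-Lipschitz $f$ on $(\cG,\rho)$
satisfies
\begin{equation}\label{eq:conc}
\E_\nu\, e^{u(f-\E f)}\le e^{C_1u^2/(dm)}\qquad\text{for all real }u .
\end{equation}
Take $f=\rho(\cdot,S)$, which vanishes on $S$. For $u>0$ we get
$\nu(S)e^{u\E f}\le e^{C_1u^2/(dm)}$, and optimizing over $u$ gives
\begin{equation}\label{eq:blow}
\E_{Q\sim\nu}\,\rho(Q,S)\le2\sqrt{\frac{C_1\ln(1/\nu(S))}{dm}} .
\end{equation}
In Lemmas~\ref{lem:sets}--\ref{lem:gen} we set $\eta=1/25$ and assume
\begin{equation}\label{eq:m}
25\le m\le d/8\qquad\text{and}\qquad m>5000\,C_1s/d .
\end{equation}

\paragraph{Approximate moves.}
The next lemma counts pairs of consecutive states, an idea taken from the strong
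fooling sets of \citet{CK16}.

\begin{lem}\label{lem:sets}
Let $\theta>0$, let $Q_1,\dots,Q_N\in\cG$ with $Nm\le d^2-d$, and let $w_i>0$ sum
to $1$. There are nonempty sets $S_i\subseteq\cG$ such that
$\sum_iw_i\,\E_{Q\sim\nu}\,\rho(Q,S_i)<\eta$ and
\[
\theta\sum_iw_iQ_i\ \sim\ \theta\sum_iw_iP_i\qquad\text{whenever all }P_i\in S_i .
\]
\end{lem}

\begin{proof}
Consider streams of $N$ blocks of $m$ rows, with zero labels. To \emph{feed $Q$ in
block $i$} is to feed the Gram--Schmidt basis of the columns of $Q$, scaled by
$\sqrt{\theta w_i}$. Let $\Gamma_i(z,z')$ be the Borel set of $Q$ for which this
takes state $z$ to state $z'$.

Draw $U$ uniformly from $SO(d)$ and feed $UQ_iU^\top$ in block $i$, for each $i$.
Let $z_0,\dots,z_N$ be the resulting states, and let $p_i$ be the distribution of
$(z_{i-1},z_i)$. Since $UQ_iU^\top$ has law $\nu$, we have
$p_i(z,z')\le\nu(\Gamma_i(z,z'))$. Hence
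\[
\E_U\ln\frac1{\nu(\Gamma_i(z_{i-1},z_i))}
\le\sum_{z,z'}p_i(z,z')\ln\frac1{p_i(z,z')}\le2s .
\]
Put $S_i=U^\top\Gamma_i(z_{i-1},z_i)\,U$, which contains $Q_i$. By
\eqref{eq:blow}, Jensen's inequality and \eqref{eq:m}, the mean over $U$ of
$\sum_iw_i\E_Q\,\rho(Q,S_i)$ is at most $2\sqrt{2C_1s/(dm)}<\eta$. Fix a $U$ for
which this sum is below $\eta$. If all $P_i\in S_i$, then feeding the
$UP_iU^\top$ visits the same states $z_i$, so the two streams collide.
\end{proof}

\begin{lem}\label{lem:steer}
For $\theta>0$ and $X,X^*\in\cF$, there is $X'\in\cF$ with $\theta X\sim\theta X'$
and $\sum_j|\lambda_j(X')-\lambda_j(X^*)|\le\eta m$.
\end{lem}

\begin{proof}
Write $X$ and $X^*$ as convex combinations of at most $d$ projections each. A
common refinement of the weights gives $X=\sum_iw_iQ_i$ and $X^*=\sum_iw_iQ_i^*$
with $N\le2d$ terms, so $Nm\le d^2/4$. Take the sets $S_i$ of
Lemma~\ref{lem:sets}. For uniform $V\in SO(d)$, the mean of
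$\sum_iw_i\rho(VQ_i^*V^\top,S_i)$ is below $\eta$. So there are $V$ and
$P_i\in S_i$ for which $X'=\sum_iw_iP_i$ satisfies
$\|X'-VX^*V^\top\|_*\le\eta m$. The trace-norm distance between symmetric matrices
bounds the $\ell_1$ distance between their sorted spectra
\citep[Chapter~III]{Bha97}.
\end{proof}

\begin{lem}\label{lem:floor}
Let $0\preceq E\preceq I$ and $t=\tr E\ge8m$. Then $E\sim E_0\sim E_1$ for some
$E_0,E_1$ of trace $t$ and norm at most $3$, with $E_1\succeq J/2$.
\end{lem}

\begin{proof}
Let $\Pi$ project onto the eigenvectors of $E$ with eigenvalue at least $t/(2d)$,
keeping only the top $\lceil d/2\rceil$ if there are more. In either case
$\tr(E\Pi)\ge t/2\ge4m$. So $X=mE\Pi/\tr(E\Pi)$ lies in $\cF$, and $X\preceq E/4$.

Lemma~\ref{lem:steer} with $X^*=J$ gives $X\sim X'$, where at most $2\eta d$
eigenvalues of $X'$ are below $m/(2d)$. Since
$\dim\ker\Pi\ge\lfloor d/2\rfloor\ge4\eta d$, the span of the other eigenvectors
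meets $\ker\Pi$ in at least half of its dimension. Let $P$ project onto this
intersection, so that $X'\succeq\frac m{2d}P$. Choose $V\in O(d)$ that is the
identity on the range of $\Pi$ and satisfies $P+VPV^\top\succeq I-\Pi$. Then
$VXV^\top=X$, so also $X\sim VX'V^\top$. Therefore
\[
E\ \sim\ E_0=E-X+X'\ \sim\ E_1=E-2X+X'+VX'V^\top .
\]
Both have trace $t$ and norm at most $3$, and
$E_1\succeq E/2+\frac m{2d}(I-\Pi)\succeq J/2$.
\end{proof}

\paragraph{Exact moves.}
Fix $\theta>0$ and define
\[
\cR=\{Z\in\cF:\theta J\sim\theta Z\},\qquad \cD=\{Z-Z':Z,Z'\in\cR\}.
\]
Let $\cD_k$ be the set of sums of $k$ elements of $\cD$. Because $J$ is a multiple
of the identity, all these sets are closed under orthogonal conjugation. The next
lemma handles matrices whose spectrum has a single scale. It uses the telescoping
trick by which traceless matrices are written as sums of commutators.

\begin{lem}\label{lem:repair}
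Let $m\le r\le d$. Every traceless symmetric $H$ of rank at most $r$ and norm at
most $m/r$ lies in $\cD_{12}$.
\end{lem}

\begin{proof}
Let $k=\min(r,\lfloor d/2\rfloor)$, so $k\ge m$ and $k\ge r/3$. Apply
Lemma~\ref{lem:steer} with $X=J$, and with $X^*$ equal to $m/k$ times a rank-$k$
projection. This gives $Z\in\cR$ with at most $4\eta k\le k/2$ eigenvalues farther
than $m/(4k)$ from their targets. So $Z$ has $\lceil k/2\rceil$ disjoint pairs of
eigenvalues, each with a gap of at least $m/(2k)$.

Rotating the plane of a pair with gap $g$ by an angle $\varphi$ changes $Z$ by a
matrix with eigenvalues $\pm g\sin\varphi$ in that plane. We may rotate all these
planes independently and then conjugate. Hence $\cD$ contains every sum of at most
$\lceil k/2\rceil$ terms $h_j(u_ju_j^\top-v_jv_j^\top)$ in which all the $u_j,v_j$
are orthonormal and $|h_j|\le m/(2k)$.

Write $H=\sum_{j\le r}x_ju_ju_j^\top$ with orthonormal $u_j$. The $x_j$ sum to
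zero, so we can order them with each one opposite in sign to the sum before it.
The partial sums $p_j$ then satisfy $|p_j|\le\|H\|\le m/k$, and
\[
H=\sum_{j<r}p_j\,(u_ju_j^\top-u_{j+1}u_{j+1}^\top).
\]
Terms of the same parity use disjoint vectors. Each parity has at most $3k/2$
terms, which we split into three groups of at most $\lceil k/2\rceil$. Half of the
sum of a group lies in $\cD$, so $H\in\cD_{12}$.
\end{proof}

This lemma does not reach $Q-J$ for $Q\in\cG$, which has norm near $1$ and full
rank. The next lemma is the main step. It reduces a general matrix to one piece of
low rank and one of very small norm. Averaging a few random rotations to make an
estimate uniform is a standard device in convex geometry \citep{BLM88}.

\begin{lem}\label{lem:gen}
There is an absolute constant $k_0$ such that, for every $\theta>0$, the
difference of any two elements of $\cF$ lies in $\cD_{k_0}$.
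\end{lem}

\begin{proof}
Let $H$ be such a difference. Put $\tau=2m^2/d^2$, and let $N$ be the least
multiple of $d$ with $N\ge1/(\eta\tau)$. By \eqref{eq:m},
$Nm\le d^2/2+dm\le d^2-d$. Let $Q_i$ project onto the coordinates
$i,\dots,i+m-1$ modulo $d$, so that $\frac1N\sum_{i\le N}Q_i=J$.
Lemma~\ref{lem:sets} gives sets $S_i$ such that $\frac1N\sum_iP_i\in\cR$ whenever
all $P_i\in S_i$. The function $f(Q)=\frac1N\sum_i\rho(Q,S_i)$ is $1$-Lipschitz
and has mean below $\eta$.

\emph{Step 1: a few rotations approximate every projection.}
The space $(\cG,\rho)$ has an $\eta$-net of size at most $101^{dm}$. Indeed, the
volume bound gives an $\eta/2$-net of this size, in spectral norm, for the
$d\times m$ matrices with orthonormal columns, and
$\|VV^\top-V'V'^\top\|_*\le2m\|V-V'\|$ for such matrices. Draw $U_1,\dots,U_q$
independently and uniformly from $SO(d)$. For fixed $Q$, \eqref{eq:conc} gives
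\[
\Pr\Big[\frac1q\sum_{a\le q}f(U_a^\top QU_a)>2\eta\Big]\le e^{-\eta^2dmq/(4C_1)} .
\]
Fix an absolute constant $q\ge2$ with $q>4C_1\ln(101)/\eta^2$. By a union bound,
some choice of the $U_a$ makes this average at most $2\eta$ on the net, and so at
most $3\eta$ everywhere. Let $S_{a,i}$ be a finite subset of $U_aS_iU_a^\top$ that
is an $\eta$-net of it. Then
\begin{equation}\label{eq:all}
\frac1{qN}\sum_{a,i}\rho(Q,S_{a,i})\le4\eta\qquad\text{for every }Q\in\cG .
\end{equation}
For any $P_{a,i},P'_{a,i}\in S_{a,i}$, define the residual
\[
R=H-\frac1N\sum_{a,i}(P_{a,i}-P'_{a,i}).
\]
Then $H-R\in\cD_q$, $\tr R=0$ and $\|R\|\le q+1$.

\emph{Step 2: a potential.}
Let $h(x)=x^2/(2\tau)$ for $|x|\le\tau$, and $h(x)=|x|-\tau/2$ otherwise. For
symmetric $M$ put $\Psi(M)=\sum_jh(\lambda_j(M))$. This is the Moreau envelope of
the trace norm: $\Psi(M)=\min_Y\{\|Y\|_*+\|M-Y\|_F^2/(2\tau)\}$, attained at
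$Y=M-\tau h'(M)$. Using the same $Y$ for $M+D$ gives
\begin{equation}\label{eq:smooth}
\Psi(M+D)\le\Psi(M)+\langle h'(M),D\rangle+\|D\|_F^2/(2\tau).
\end{equation}
Let $\Psi_m(M)$ be the same sum without the $m$ eigenvalues of largest modulus.
Weyl's inequality for singular values gives $\Psi_m(M)\le\Psi(M-M_0)$ for every
symmetric $M_0$ of rank at most $m$.

Choose the $P_{a,i}$ and $P'_{a,i}$ to minimize $\Psi_m(R)$. Let $R_0$ be the part
of $R$ on the $m$ omitted eigenvalues, and let $W=h'(R-R_0)$. Then $\|W\|\le1$,
$\langle W,R\rangle\ge0$, and $W$ has at least $m$ zero eigenvalues. Replacing one
$P_{a,i}$ by $P\in S_{a,i}$ adds $D=(P_{a,i}-P)/N$ to $R$, where
$\|D\|_F^2\le2m/N^2$. By minimality and \eqref{eq:smooth},
\[
\Psi(R-R_0)=\Psi_m(R)\le\Psi_m(R+D)\le\Psi(R-R_0+D)
\le\Psi(R-R_0)+\langle W,D\rangle+\frac m{\tau N^2}.
\]
Since $\tau N\ge1/\eta$, we get
$\langle W,P_{a,i}\rangle\ge\langle W,P\rangle-\eta m$ for all $P\in S_{a,i}$. In
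the same way, $\langle W,P'_{a,i}\rangle\le\langle W,P\rangle+\eta m$.

\emph{Step 3: the residual has few large eigenvalues.}
Let $Q^+$ and $Q^-$ project onto the top $m$ and bottom $m$ eigenvectors of $W$,
and let $\omega=\langle W,Q^+-Q^-\rangle$. They maximize and minimize
$\langle W,\cdot\rangle$ over $\cF$, so $\langle W,H\rangle\le\omega$. In the two
inequalities of Step~2, take $P$ nearest to $Q^+$ and to $Q^-$ respectively. As
$|\langle W,P-Q\rangle|\le m\rho(P,Q)$, \eqref{eq:all} gives
\[
\frac1{qN}\sum_{a,i}\langle W,P_{a,i}-P'_{a,i}\rangle\ge\omega-10\eta m .
\]
Thus $0\le\langle W,R\rangle\le\omega-q(\omega-10\eta m)$, and so
$\omega\le20\eta m<m$.

Because $W$ has $m$ zero eigenvalues, its top $m$ eigenvalues are nonnegative and
its bottom $m$ are nonpositive. If $m$ of its eigenvalues had modulus $1$, we
would have $\omega\ge m$. So fewer than $m$ do, and $R$ has fewer than $2m$
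eigenvalues of modulus at least $\tau$.

\emph{Step 4: exact correction.}
Let $\Pi$ project onto the $2m$ eigenvectors of $R$ with eigenvalues of largest
modulus. Put
\[
R_2=R(I-\Pi)-\frac{\tr(R(I-\Pi))}{2m}\,\Pi,\qquad R_1=R-R_2 .
\]
Both are traceless. We have $\|R_2\|\le\tau d/(2m)=m/d$, so $R_2\in\cD_{12}$ by
Lemma~\ref{lem:repair} with $r=d$. The matrix $R_1$ has rank at most $2m$ and norm
at most $q+2$, so $R_1/(2q+4)\in\cD_{12}$ by the same lemma with $r=2m$. Hence
$H\in\cD_{k_0}$ for $k_0=q+12+12(2q+4)$.
\end{proof}

\begin{lem}\label{lem:chain}
There are absolute constants $C_0$ and $L$ with the following property. Let
$\Delta>0$ and $0\preceq E,E'\preceq\Delta I$, with
$\tr E=\tr E'\ge C_0(1+s/d)\Delta$. Then there is a chain
$E=X_0\sim X_1\sim\dots\sim X_L=E'$ of positive semidefinite matrices, all of the
same trace and of norm at most $7\Delta/2$.
\end{lem}

\begin{proof}
By rescaling the rows that $\cA$ reads, we may assume $\Delta=1$. Let
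$t=\tr E\le d$ and $m=\lfloor t/8\rfloor$. For large enough $C_0$, \eqref{eq:m}
holds and $8m\le t\le16m$. Lemma~\ref{lem:floor} joins $E$ and $E'$, by two links
each, to matrices $E_1$ and $E_1'$ of trace $t$ between $J/2$ and $3I$.

The matrix $H=\frac mt(E_1'-E_1)$ is a difference of elements of $\cF$. Let
$p=32k_0$ and $\theta=t/(mp)$, so that $k_0\theta\le1/2$. By Lemma~\ref{lem:gen},
$H=\sum_{a\le k_0}(Z_a-Z_a')$ with $Z_a,Z'_a\in\cR$. The matrices
$M_j=E_1+j\theta H$, for $0\le j\le p$, run along the segment from $E_1$ to
$E_1'$. So $k_0\theta J\preceq M_j\preceq3I$, and
\[
(M_j-k_0\theta J)+\theta\sum_aZ_a=(M_{j+1}-k_0\theta J)+\theta\sum_aZ'_a .
\]
The left side is reached from $M_j$ by $k_0$ links, each of which exchanges one
copy of $\theta J$ for some $\theta Z_a$. The right side is reached from $M_{j+1}$
in the same way. All these matrices have trace $t$ and norm at most
$3+k_0\theta\le7/2$. In total we use $L=4+64k_0^2$ links.
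\end{proof}

\subsection{Using Frequent Directions}

From now on $C=\max(2C_0,4L)$. We first show that every estimator with a small
deterministic sketch is stable.

\begin{thm}\label{thm:stable}
Let $\Phi$ be an equivariant estimator and $\cA$ an $s$-bit algorithm. Let
$K_0\succeq0$, $\Delta>0$ and $0\preceq E\preceq\Delta I$, with
$\tr E\ge C(1+s/d)\Delta$, and let $c$ be in the range of $K_0+E$. Suppose $\cA$
has error at most $\eps$ on every $n$-row input whose statistics are a rotation of
$(K_0+Z,c)$, for some $Z$ with $0\preceq Z\preceq4\Delta I$ and $\tr Z=\tr E$.
Then
\[
\mathrm{dist}\Big(\Phi(K_0+E,\,c),\ \Phi\big(K_0+\tfrac{\tr E}{d}I,\,c\big)\Big)\le C\eps .
\]
If $\cA$ instead has relative error $\eps\le1/C$ on these inputs, the distance is
at most $C\eps\,\|\Phi(K_0+E,c)\|$.
\end{thm}

\begin{proof}
Let $\alpha=\tr E/d$ and $\mu=\alpha/(2\Delta)\in(0,1/2]$. The matrix
$K_1=K_0+\mu E$ has the same range as $K_0+E$. The matrices $(1-\mu)E$ and
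$\alpha I-\mu E$ lie between $0$ and $\Delta I$, and both have trace
$(1-\mu)\tr E\ge C_0(1+s/d)\Delta$. Join them by the chain $X_0,\dots,X_L$ of
Lemma~\ref{lem:chain}, and put $y_j=\Phi(K_1+X_j,c)$. Then $y_0$ and $y_L$ are the
two values in the statement.

Each $Z=\mu E+X_j$ satisfies the hypothesis. By Lemma~\ref{lem:link} and
equivariance, one output of $\cA$ is within $\eps$ of both $Uy_j$ and $Uy_{j+1}$,
for some $U\in O(d)$. So $\mathrm{dist}(y_j,y_{j+1})\le2\eps$, and the first claim
follows.

For relative error, we get $\|y_{j+1}-y_j\|\le\eps(\|y_j\|+\|y_{j+1}\|)$, and so
$\|y_{j+1}-y_j\|\le\frac{2\eps}{1-\eps}\|y_j\|$. By induction, and since
$\eps\le1/(4L)$,
\[
\|y_L-y_0\|\le\Big(\big(\tfrac{1+\eps}{1-\eps}\big)^L-1\Big)\|y_0\|\le4L\eps\|y_0\| .\qedhere
\]
\end{proof}

\begin{thm}[Universality]\label{thm:universal}
Let $\Phi$ be an equivariant estimator, $\cA$ an $s$-bit algorithm, and
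$\ell\ge C(1+s/d)$. Let $(A,b)$ be an input of any length, with statistics
$(K,c)$, and let $0\le k<\ell$. Suppose $\cA$ has error at most $\eps$ on every
$n$-row input whose statistics are a rotation of $(K',c)$, for some $K'$ with
\[
\tr K'=\tr K\qquad\text{and}\qquad\|K'-K\|\le\frac{4\|A-A_k\|_F^2}{\ell-k}.
\]
Then Algorithm~\ref{alg} has error at most $C\eps$ on $(A,b)$. The same holds for
relative error when $\eps\le1/C$. The sketch uses $O(d\ell)$ numbers and
$O(d\ell)$ amortized time per row.
\end{thm}

\begin{proof}
Let $K_0=B^\top B$, $E=K-K_0$ and $\Delta=\|E\|$. If $E=0$ the output is exact.
Otherwise \eqref{eq:flat} gives $\tr E\ge C(1+s/d)\Delta$. For each $Z$ in
Theorem~\ref{thm:stable}, $K'=K_0+Z$ has the trace of $K$, and
$\|K'-K\|=\|Z-E\|\le4\Delta$. By \eqref{eq:fd}, $\cA$ is accurate on all the
required inputs. Since $\hat K=K_0+(\tr E/d)I$, that theorem gives the claim.
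\end{proof}

\paragraph{Interpretation of bounds.}
On any class of inputs defined by conditions on $\|A\|_F$ and $\|A^\top b\|$,
Algorithm~\ref{alg} with $O(s+d)$ numbers has worst-case error within a factor $C$
of every $s$-bit algorithm. The statement is also local. Wherever
Algorithm~\ref{alg} fails, every $s$-bit algorithm fails on a rotation of a nearby
input. The proof uses only \eqref{eq:fd} and \eqref{eq:flat}, so it covers merged
sketches as well.

Restoring the trace is necessary. On $\ell+1$ orthonormal rows, FD ends with
$B=0$, and the robust variant of \citet{Luo19} reports $I/2$. Neither matrix gives
a good estimate even of $\tr K=\ell+1$ when $\ell\ll d$.

\paragraph{Estimators that use $\|b\|$.}
Some estimators, such as generalized cross-validation, also depend on $\|b\|$. A
small change covers them. Keep one labeled row $(u,\beta)$, initially zero. When
$(a_i,b_i)$ arrives, apply the plane rotation to these two rows that makes the
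second label zero, and pass the second row to FD. This preserves the Gram matrix
of $[A\ \,b]$, so $K=uu^\top+B^\top B+E$, $c=\beta u$ and $\|b\|=|\beta|$. Use
$\hat K=uu^\top+B^\top B+(\tr E/d)I$. In Lemma~\ref{lem:link}, supply
$(Uu,\beta)$ as one extra row and give every other row the label zero. All inputs
along the chain then share $\|b\|$, and both theorems hold for $n>d^2$.

\section{APPLICATIONS}\label{sec:apps}

Upper and lower bounds now come from the same perturbation calculation. We
illustrate this on inputs with $\|A-A_k\|_F^2\le T$, where $k\le d/2$ and $T>0$,
for three tasks. Each has a scale $\delta$.
\begin{itemize}
\item[(a)] \emph{Ridge regression:} find $x_\gamma$ with relative error $\eps$.
Here $\delta=\gamma$.
\item[(b)] \emph{Degrees of freedom:} find $\df(K)=\tr K(K+\gamma I)^{-1}$, which
is used to tune $\gamma$, with relative error $\eps$. Here $\delta=\gamma$.
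\item[(c)] \emph{PCR:} for $k\ge1$, and given that $\lambda_k-\lambda_{k+1}\ge g>0$,
find $K_k^\dagger c$ with error $\eps\|c\|/\lambda_k$. Here $\delta=g$.
\end{itemize}
The upper bound for (a) is the argument of \citet{SP21}. The lower bounds could
also be approached by separate packing arguments, which
Theorem~\ref{thm:stable} makes unnecessary.

\begin{thm}\label{thm:apps}
For $0<\eps\le1$, Algorithm~\ref{alg} solves each task with
$\ell=k+\lceil6T/(\eps\delta)\rceil$. For $\eps<1/(32C)$, every $s$-bit algorithm
for any one of them has
\[
s+d=\Omega\big(d\cdot\min\{d,\ T/(\eps\delta)\}\big),
\]
even if $\|c\|=1$ and the trace of $K$ is fixed in advance.
\end{thm}

\begin{proof}
\emph{Upper bounds.} The matrix $D=K-\hat K$ is traceless, and
$\xi=\|D\|\le\eps\delta/6$ by \eqref{eq:fd}. For (a), the output differs from
$x_\gamma$ by $(\hat K+\gamma I)^{-1}Dx_\gamma$, which has norm at most
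$\eps\|x_\gamma\|$.

For (b), let $H=K(K+\gamma I)^{-1}$ and define $\hat H$ likewise. The resolvent
identity and $\tr D=0$ give
\[
\gamma\,(\df(K)-\df(\hat K))=\tr\big((I-\hat H)D(I-H)\big)
=-\tr(\hat HD)-\tr\big((I-\hat H)DH\big).
\]
So $|\df(K)-\df(\hat K)|\le\frac\eps6(\df(K)+\df(\hat K))$, which implies relative
error $\eps$.

For (c), let $P$ and $\hat P$ be the top-$k$ eigenprojections of $K$ and $\hat K$.
The Davis--Kahan theorem \citep[Chapter~VII]{Bha97} gives
$\|P-\hat P\|\le\xi/(g-\xi)\le2\xi/g$. Let $M=K+\lambda_k(I-P)$ and
$\hat M=\hat K+\lambda_k(I-\hat P)$, where $\lambda_k=\lambda_k(K)\ge g$. Then
$M\succeq\lambda_kI$, $\hat M\succeq\frac34\lambda_kI$ and
$\|M-\hat M\|\le3\lambda_k\xi/g$. Therefore
\[
\|K_k^\dagger-\hat K_k^\dagger\|=\|M^{-1}P-\hat M^{-1}\hat P\|
\le\frac{2\xi}{g\lambda_k}+\frac{4\xi}{g\lambda_k}\le\frac\eps{\lambda_k}.
\]

\emph{Lower bounds.} Let $\ell=\lceil C(1+s/d)\rceil$. If $\ell>d/2$ we are done.
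Otherwise let $\Delta=\min(T/\ell,\delta/4)$, and apply Theorem~\ref{thm:stable}
with $E=\Delta P$ for a projection $P$ of rank $\ell$. Here
$\alpha=\tr E/d\le\Delta/2$, and every $Z$ in that theorem has trace at most $T$.

For (a) and (b), take $K_0=0$ and a unit vector $c$ in the range of $P$. Replacing
$E$ by $\alpha I$ multiplies the answer by
$(\gamma+\Delta)/(\gamma+\alpha)\ge1+\Delta/(3\gamma)$. So $\Delta\le3C\eps\gamma$.

For (c), set $\Phi=0$ when $\lambda_k=\lambda_{k+1}$. Take
$K_0=2g\sum_{j\le k}e_je_j^\top$ and $c=e_{k+1}$, and let $P$ project onto the
span of $e_k+e_{k+1},e_{k+2},\dots,e_{k+\ell}$. Every $K_0+Z$ has
$\lambda_k\ge2g$, $\lambda_{k+1}\le g$ and $\sum_{j>k}\lambda_j\le T$. So $\cA$
has error at most $\eps/(2g)$ on these inputs. At $K_0+\alpha I$ the answer is
zero. At $K_0+E$, the top eigenvector has eigenvalue at most $3g$ and is tilted
from $e_k$ toward $e_{k+1}$ by an angle $\varphi$ with $\tan2\varphi=\Delta/(2g)$.
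The answer there has norm at least $\sin\varphi/(3g)\ge\Delta/(15g^2)$. So
$\Delta\le8C\eps g$.

In every case $\Delta\le8C\eps\delta<\delta/4$. Hence $\Delta=T/\ell$ and
$\ell\ge T/(8C\eps\delta)$.
\end{proof}

Part (c) makes the remark of Shi and Phillips about PCR quantitative. Once the gap
falls below $T/(\eps d)$, every deterministic algorithm needs quadratic space.
Part (b) shows that the single number $\df(K)$ costs as much as the whole ridge
solution.

\section{CONCLUSION \& DISCUSSION}

For rotation-equivariant estimators, one deterministic pass can do no better than
to run FD, restore the trace, and substitute. Three limitations remain. The
constant $C$ is very large, and we have not tried to reduce it. The theorem
compares $s$ bits with $O(s+d)$ real numbers, so it leaves a word-size gap, as
does the optimality theorem of \citet{GLPW16}. Finally, the competitor must handle
$d^2$ arbitrary real rows, and we do not know whether $O(d)$ rows would suffice.

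\paragraph{Discussion of the hypotheses.}
The theorem fails if we allow randomness, a second pass, or estimators that are
not equivariant. Take $\ell+1$ orthonormal rows, the first of which is $e_1$, with
$c=e_1$ and $\ell\ll d$. Then $\hat K=\frac{\ell+1}dI$, so substitution
underestimates each of $\|K\|_F^2$, $Kc$ and $K_{11}$ by the factor $d/(\ell+1)$.
Yet a randomized algorithm estimates $\|K\|_F^2$ with $O(\eps^{-2})$ counters
\citep{AMS99}. Two passes compute $Kc$ with $O(d)$ numbers, and one counter
computes $K_{11}$.

\end{document}
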